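# Counting the Topological Features of the Weighted k-Nearest Neighbor Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the components, loops and cavities that appear in the upper level sets of the weighted $k$-nearest neighbor density estimate built on the distance to a measure. For every sequence $k\to\infty$ with $k=o(n)$, we obtain an explicit equivalent of the expected number of critical points of each index. Its order is $\min\{nk^{d/2-1},(n/k)^2\}$, and the indices occur in binomial proportions. Thus, in dimension $d\ge3$, using more neighbors at first creates features, while in the plane the estimate has two modes per observation throughout the range $1\ll k\ll\sqrt n$. The counts obey a law of large numbers when $k=o(n^{4/(d+4)})$, and this law fails when $k$ has the order that minimizes the mean square error. For $k\gg\log n$, we deduce the size of the persistence diagram in each degree.

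*Index Terms* — Geometric inference, distance to a measure, $k$-nearest neighbor estimate, critical points, persistent homology, law of large numbers.

*2020 Mathematics Subject Classification*: 62G07, 62R40, 60D05.

## 1 Introduction and motivations

The shape of a point cloud is often read from the upper level sets of a density estimate. As the level decreases, components, loops and cavities appear and disappear. Each of them is recorded as one bar of the persistence barcode.

Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez [3] designed an estimate for this kind of analysis. It is a decreasing function of the distance to a measure of Chazal, Cohen-Steiner, and Mérigot [8]. In the experiments of [3], the level sets of the classical $k$-nearest neighbor estimate break into small pieces, whereas those of the weighted estimate look clean. This raises the question studied here: *how many topological features does the weighted estimate actually have?*

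The existing theory controls the lengths of the spurious bars. Buchet, Chazal, Oudot, and Sheehy [7] establish stability of the barcode. Chazal, Massart, and Michel [10] give rates for the empirical distance to a measure, and Chazal, Fasy, Lecci, Michel, Rinaldo, and Wasserman [9] give limit laws and confidence sets. These results do not determine the number of bars.

Counts are available for related functions. Bobrowski and Adler [4] and Bobrowski and Mukherjee [5] count the critical points of the distance to a sample, which is the case $k=1$. The distance to the $k$-th nearest point of a stationary Poisson process is treated by Edelsbrunner and Nikitenko [12] and Reani and Bobrowski [21]. The formulas of [12] give on the order of $k^{d-1}$ critical points per observation. For kernel estimates, the expected number of modes is studied by Mammen, Marron, and Fisher [19], Konakov and Mammen [18], and Geshkovski, Rigollet, and Sun [15], while Hall, Minnotte, and Zhang [17] examine the modes created by compactly supported kernels. To our knowledge, no count has been published for the weighted estimate in its range of consistency, $k\to\infty$ and $k/n\to0$.

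We give the expected count in this whole range, for each index and with exact constants. We also prove a law of large numbers and show that it breaks down at the value of $k$ recommended in [3]. Section 2 describes the critical points, Section 3 states the results, and Section 4 evaluates them on examples. Proofs are gathered in Section 5.

## 2 Connection with Morse theory

Let $X_1,\dots,X_n$ be independent observations with distribution $\mu$ and density $f$ on $\mathbb R^d$, where $d\ge2$. Let $d<k<n$, and let $R_j(x)$ be the distance from $x$ to its $j$-th nearest observation $X_{(j)}(x)$. The squared distance to the empirical measure and the associated estimate of [3, Section 2] are

$$D_n(x)=\frac1k\sum_{j=1}^kR_j^2(x)\qquad\text{and}\qquad \hat f_n(x)=\frac1{nV_d}\left(\frac{\sum_{j=1}^kj^{2/d}}{kD_n(x)}\right)^{d/2},$$

where $V_d$ is the volume of the unit ball. We consider only this member of the family introduced in [3]. For $d=2$, it is the one selected by the optimization of weights in that paper and used in its planar experiments.

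The function $D_n$ is the minimum of $k^{-1}\sum_{X\in S}\|X-x\|^2$ over the sets $S$ of $k$ observations. It is therefore a power distance to the barycenters $c_S$ of these sets (Aurenhammer [1]; Guibas, Morozov, and Mérigot [16]). Call $S$ *active* at $x$ if it attains the minimum, and let $P(x)$ be the convex hull of the active barycenters. As usual for distance-like functions, $x$ is *critical* if $x\in P(x)$. Its *index* is the dimension of $P(x)$.

An observation is called *inner* for $x$ if its distance to $x$ is less than $R_{k+1}(x)$, and *boundary* if this distance equals $R_{k+1}(x)$. Put $L_0=\{0\}$, $L_i=\{1,\dots,i\}$ for $i\ge1$, and

$$\Delta_{i,l}=\{(\alpha_0,\dots,\alpha_i)\in[0,1]^{i+1}:\alpha_0+\dots+\alpha_i=l\}.$$

These polytopes describe the cells of order-$k$ Delaunay mosaics [12]. Barcodes refer to the sets $\{\hat f_n\ge s\}$ as $s$ decreases, with homology over a fixed field.

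**Proposition 2.1** *The following statements hold almost surely.*

*(a) A point $x$ is critical of index $i$ if and only if, for some $l\in L_i$, it has $i+1$ boundary observations $y_0,\dots,y_i$ and $k-l$ inner observations, whose sum $\sigma$ satisfies*

$$kx=\sigma+\sum_{j=0}^i\alpha_jy_j\quad\text{for some }\alpha\in\Delta_{i,l}.\tag{2.1}$$

*A critical point is determined by its inner and boundary observations.*

*(b) There are at most $C_dn^{d+1}$ critical points. Those of index $0$ are the modes (local maxima) of $\hat f_n$.*

*(c) The number of critical points of index $i$ at a level $s>0$ equals the number of bars of degree $i$ born at $s$ plus the number of bars of degree $i-1$ dying at $s$.*

## 3 Asymptotic results

Throughout, $k=k_n\to\infty$ and $k/n\to0$. Let $N_i(K)$ be the number of critical points of index $i$ in a compact set $K$. We make the following assumption.

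**(H)** The density $f$ is positive and of class $\mathcal C^2$ near $K$. The set $Z$ of its critical points in $K$ is nonempty and lies in the interior of $K$. The Hessian $H_z$ of $f$ is invertible at each $z\in Z$.

Define

$$r=\Big(\frac kn\Big)^{1/d},\qquad\omega=r\sqrt k,\qquad F=\frac{\nabla f}{\sqrt{d+2}\,V_d^{1/d}f^{1+1/d}},\qquad\kappa_d=V_d\Big(\frac{d+2}{2\pi}\Big)^{d/2},$$

and

$$I_n(K)=\kappa_d\,nk^{d/2-1}\int_Kf(x)\exp\Big(-\frac{\omega^2}2\|F(x)\|^2\Big)\mathrm dx.$$

**Theorem 3.1** *Under* (H), *for $0\le i\le d$,*

$$\mathbb EN_i(K)\sim\binom diI_n(K).$$

*Moreover, $I_n(K)\asymp\min\{nk^{d/2-1},(n/k)^2\}$, and*

$$I_n(K)\sim\begin{cases}\kappa_d\,\mu(K)\,nk^{d/2-1}&\text{if }k/n^{2/(d+2)}\to0,\\[2mm](d+2)^dV_d^2\Big(\dfrac nk\Big)^2\displaystyle\sum_{z\in Z}\frac{f(z)^{d+2}}{|\det H_z|}&\text{if }k/n^{2/(d+2)}\to\infty.\end{cases}$$

In the first regime, the count per observation does not depend on $f$. Since $\kappa_2=2$, the planar estimate has two modes, four saddles and two local minima per observation, whatever the value of $k$ in this regime. For $d\ge3$, the count increases with $k$ until it reaches the order $n^{2d/(d+2)}$.

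In the second regime, the order $(n/k)^2$ does not depend on the dimension. The signature of $H_z$ plays no role either: a saddle or a local minimum of $f$ produces modes of $\hat f_n$ according to the same formula as a true mode. The choice $k\asymp n^{4/(d+4)}$, which balances bias and variance in [3], gives on the order of $n^{2d/(d+4)}$ modes. For $d\ge5$, this exceeds the sample size.

The next result shows that these expectations do not come from rare samples.

**Theorem 3.2** *Assume* (H) *and let $0\le i\le d$.*

*(i) The sequence $N_i(K)/I_n(K)$ is uniformly integrable. In particular,*

$$\liminf_{n\to\infty}\mathbb P\big(N_i(K)\ge I_n(K)/2\big)>0.$$

*(ii) If $k/n^{4/(d+4)}\to0$, then $N_i(K)/I_n(K)\to\binom di$ in $L^1$.*

*(iii) If $k/n^{4/(d+4)}$ has a positive finite limit, then, for every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\mathbb P\big(N_i(K)\le\varepsilon I_n(K)\big)>0.$$

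Thus the condition in (ii) cannot be relaxed to $k=O(n^{4/(d+4)})$. For still larger $k$, Theorem 3.1 and statement (i) apply, but we do not determine the fluctuations.

We now return to the initial question. Let $B_i(t)$ be the number of bars of degree $i$ born at level $t$ or above, and let $K_t=\{f\ge t\}$.

**Theorem 3.3** *Let $f$ be of class $\mathcal C^2$ and tend to zero at infinity. Let $t\in(0,\max f)$ be a regular value, and assume that the critical points of $f$ in $K_t$ are nondegenerate. If $k/\log n\to\infty$, then, for $0\le i\le d-1$,*

$$\mathbb EB_i(t)\sim\binom{d-1}iI_n(K_t).$$

*The three statements of Theorem 3.2 hold for $B_i(t)/I_n(K_t)$, with limit $\binom{d-1}i$ in (ii).*

The spurious bars counted here are short, since $\hat f_n$ is uniformly consistent under these conditions and barcodes are stable (Cohen-Steiner, Edelsbrunner, and Harer [11]). Their expected number nevertheless tends to infinity in each degree, however slowly $k/n$ tends to zero.

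## 4 Illustrations

For the standard normal density on $\mathbb R^d$, the second regime reads

$$I_n(K_t)\sim(\kappa_d\,n/k)^2.$$

The true barcode has a single bar. In dimension three, the estimate has on average about $8.8(n/k)^2$ bars of degree $0$, twice as many of degree $1$, and as many of degree $2$ as of degree $0$.

In the plane, the substitution $s=\|x\|^2/2$ gives

$$I_n(K_t)=2n\int_0^{\log(1/(2\pi t))}\exp\Big(-s-\frac{k^2}{2n}\,se^s\Big)\mathrm ds.$$

The first experiment of [3] uses this density with $n=5000$ and $k=210$. For $t=0.02$, the formula gives about $1500$ modes. This number is an evaluation of the leading term, not the outcome of a simulation. More than $95\%$ of it comes from the region $\{f\ge0.1\}$, the maximum of $f$ being about $0.16$. This is consistent with the observation in [3] that the level sets look correct away from the critical values of $f$.

## 5 Proofs

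We write $\mathcal B(x,\rho)$ for a closed ball, $\lambda$ for Lebesgue measure, and $I_n=I_n(K)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. All bounds are meant for $n$ large enough.

Fix a small $\rho_0>0$ and let $K'$ be the closed $\rho_0$-neighborhood of $K$. We require that, for $x\in K'$, the ball $\mathcal B(x,2\rho_0)$ has mass at most $1/3$, and that $f$ is $\mathcal C^2$ and positive on it and varies there by a factor of at most $3/2$.

### 5.1 Two auxiliary lemmas

**Lemma 5.1** *Let $S_p$ be a sum of $p$ i.i.d. random vectors with mean $m$ and covariance matrix $\Sigma$.*

*(a) If the summands have norm at most $A$ and $\Sigma\succeq A^{-1}\mathrm{Id}$, then, for all $v$ and $p\ge1$,*

$$\mathbb P(\|S_p-v\|\le a)\le Cp^{-d/2}\,\mathbb E\exp(-c\|S_p-v\|^2/p),$$

*where $c,C$ depend only on $d,A,a$.*

*(b) Suppose that the summands lie in the unit ball, where they have a density between $1/(2V_d)$ and $2/V_d$. For $p\ge4$, the continuous density $q_p$ of $S_p$ satisfies*

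$$p^{d/2}q_p(v)\le Ce^{-c\|v-pm\|^2/p},\qquad\sup_v\Big|p^{d/2}q_p(v)-\phi_\Sigma\Big(\frac{v-pm}{\sqrt p}\Big)\Big|\le\varepsilon_p.$$

*Here $\phi_\Sigma$ is the centered normal density with covariance $\Sigma$, and $c$, $C$ and $\varepsilon_p\to0$ depend only on $d$.*

**Proof of Lemma 5.1** Let $\varphi$ be the characteristic function of a summand.

(a) Symmetrization and the inequality $\cos s\le1-s^2/3$ on $[-2,2]$ give $|\varphi(\xi)|\le e^{-c\|\xi\|^2}$ for $\|\xi\|\le1/A$. By Esseen's concentration inequality [13],

$$\sup_v\mathbb P(\|S_p-v\|\le a)\le C\int_{\|\xi\|\le1/A}|\varphi(\xi)|^p\,\mathrm d\xi\le Cp^{-d/2}.$$

Put $w=\|v-pm\|$ and split the sum into two halves, the case $p=1$ being trivial. If $\|S_p-v\|\le a$, one of the centered halves has norm at least $(w-a)/2$. Apply Hoeffding's inequality to this half and the preceding bound to the other. The probability is then at most $Cp^{-d/2}e^{-cw^2/p}$. Finally, Jensen's inequality gives $\mathbb E\exp(-c\|S_p-v\|^2/p)\ge\exp(-cw^2/p-cA^2)$.

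(b) The law of a summand dominates one half of the uniform law, so $|\varphi(\xi)|\le e^{-c\min(\|\xi\|^2,1)}$. Also, $\int|\varphi|^2\le C$ by Plancherel's identity. In the inversion formula for $(S_p-pm)/\sqrt p$, the region $\|\xi\|>\sqrt p$ thus contributes at most $Cp^{d/2}e^{-c(p-2)}$. Elsewhere the integrand is dominated by $e^{-c\|\xi\|^2}$, and on bounded sets Taylor's formula applies uniformly. This proves the second assertion, and hence $\sup q_p\le Cp^{-d/2}$ for $p\ge2$. Splitting the sum as in (a) proves the first. ■

For $x\in K'$ and $\rho\le\rho_0$, consider the law of $(X_1-x)/\rho$ given $X_1\in\mathcal B(x,\rho)$. Let $m(x,\rho)$ be its mean and $q_p(x,\rho;\cdot)$ the density of its $p$-fold convolution. Define $\delta_u(x)$ by $\mu(\mathcal B(x,\delta_u(x)))=u$, and set

$$b_u(x)=\delta_u(x)\,m(x,\delta_u(x)),\qquad F_n(x)=\frac{\sqrt{d+2}}r\,m(x,\delta_{k/n}(x)).$$

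**Lemma 5.2**

*(a) We have $F_n\to F$ in $\mathcal C^1(K')$. Each $z\in Z$ is the limit of zeros $z_n$ of $F_n$, and $\|F_n(x)\|\ge c\min_{z\in Z}\|x-z_n\|$ on $K$.*

*(b) There is $\varepsilon_0>0$ such that $\|b_u(y)-b_u(x)\|\ge cu^{2/d}\|y-x\|$ whenever $u\le\varepsilon_0$, $z\in Z$ and $x,y\in\mathcal B(z,\varepsilon_0)$.*

*(c) If $\rho\le\rho_0$ and $u=\mu(\mathcal B(x,\rho))$, then $\|\sqrt{d+2}\,m(x,\rho)-rF_n(x)\|\le Cr|nu/k-1|$.*

**Proof of Lemma 5.2** Let $\bar f(x,\rho)$ be the average of $f$ over $\mathcal B(x,\rho)$. Integration by parts gives the mean shift identity (see Fukunaga and Hostetler [14])

$$m(x,\rho)=\frac\rho{d+2}\frac{G(x,\rho)}{\bar f(x,\rho)},\qquad G(x,\rho)=\frac{d+2}{2V_d}\int_{\|v\|\le1}(1-\|v\|^2)\nabla f(x+\rho v)\,\mathrm dv.\tag{5.1}$$

The weight defining $G$ has integral one. By implicit differentiation,

$$\nabla\log\delta_u(x)=-\frac{\int_{\|v\|\le1}\nabla f(x+\delta_uv)\,\mathrm dv}{\int_{\|\theta\|=1}f(x+\delta_u\theta)\,\mathrm d\theta}.$$

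Hence $u^{-1/d}\delta_u\to(V_df)^{-1/d}$ in $\mathcal C^1(K')$ as $u\to0$. It follows that $G(x,\delta_u(x))\to\nabla f(x)$ and $\bar f(x,\delta_u(x))\to f(x)$ in $\mathcal C^1(K')$. Therefore $F_n\to F$, and $u^{-2/d}b_u$ tends to a positive constant times $f^{-1-2/d}\nabla f$, in the same sense. Both limits vanish in $K$ exactly on $Z$ and have invertible differentials there. This gives (a) and (b).

For (c), differentiate $m=\int vf(x+\rho v)\mathrm dv/\int f(x+\rho v)\mathrm dv$, where the integrals are over the unit ball, to get $\|\partial_\rho m\|\le C$. It remains to note that

$$|u-k/n|\ge c|\rho^d-\delta_{k/n}^d|\ge cr^{d-1}|\rho-\delta_{k/n}|.\qquad■$$

### 5.2 Proof of Proposition 2.1

Almost surely, no $d+2$ observations lie on a sphere and any $d+1$ are affinely independent. A point $x$ then has $k-l$ inner and $i+1$ boundary observations, with $0\le l\le i\le d$. An active set consists of all the inner observations and any $l$ boundary observations. Thus

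$$P(x)=\Big\{\frac1k\Big(\sigma+\sum_j\alpha_jy_j\Big):\alpha\in\Delta_{i,l}\Big\}.$$

This polytope has dimension $i$ if $l\ge1$. If $l=0$ and $x$ is critical, then $x$ is the barycenter of its inner observations. Almost surely, no two other observations are equidistant from such a barycenter, so $i=0$. In both cases, a critical point is the intersection of two orthogonal flats of complementary dimensions: the affine hull of $P(x)$, and the flat $E_y$ of points equidistant from $y_0,\dots,y_i$. This proves (a).

Pairs of inner and boundary sets correspond to faces of an arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$, which gives the bound in (b). For small $v$,

$$D_n(x+v)=D_n(x)+\|v\|^2-2h(v),$$

where $h$ is the support function of $P(x)-x$. So $x$ is a local minimum of $D_n$ exactly when $P(x)=\{x\}$. This completes (b).

Given $y$, the sum of any specified $k-l$ other observations has a density. Hence, almost surely, (2.1) has no solution with $x\in E_y$ and $\alpha$ on the relative boundary of $\Delta_{i,l}$. Each critical point is thus in the relative interior of $P(x)$. Write $v=v'+v''$, with $v'$ parallel and $v''$ orthogonal to $P(x)$. Then $h(v)=h(v')$, and $2h(v')-\|v'\|^2$ increases strictly along rays near zero. Therefore

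$$v'\mapsto w=\big(2h(v')-\|v'\|^2\big)^{1/2}\,v'/\|v'\|$$

is a local homeomorphism, and $D_n(x+v)=D_n(x)+\|v''\|^2-\|w\|^2$, with $w$ ranging in a space of dimension $i$.

Near a noncritical point, all the active quadratics increase strictly in a common direction, so $D_n$ is a coordinate in a topological chart. Far from the sample, $D_n$ increases strictly along rays, so $\hat f_n$ extends to the sphere $\mathbb R^d\cup\{\infty\}$ with a topologically nondegenerate minimum at infinity.

Thus $-\hat f_n$ is topologically nondegenerate in the sense of Morse [20]. For such a function, the relative homology of the sublevel sets just above and just below a value has, in degree $i$, dimension equal to the number of critical points of index $i$ at this value. The long exact sequence of the pair gives (c). ■

### 5.3 Proof of Theorem 3.1

Cover $K$ by finitely many balls of radius $\rho_0/2$ centered in $K$. Since $k=o(n)$, this shows that $\mathbb P(\sup_KR_{k+1}>\rho_0)\le Ce^{-cn}$. By Proposition 2.1(b), the critical points in $K$ with $R_{k+1}>\rho_0$ have expected number $o(1)$. We discard them here and in Section 5.4.

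**An exact formula.** Fix $i$ and $l\in L_i$, and put $p=k-l$. There are $\binom n{i+1}\binom{n-i-1}p$ choices for the labels of the boundary and inner observations. Fix one choice, and fix the boundary positions $y=(y_0,\dots,y_i)$.

In the integral over the inner positions, replace the last position by the sum $\sigma$. Then use (2.1) to replace $\sigma$ by $(x,\alpha)\in E_y\times\Delta_{i,l}$. We equip $\Delta_{i,l}$ with $\mathrm d\alpha=\mathrm d\alpha_1\cdots\mathrm d\alpha_i$, a unit mass if $i=0$. Write $y_j=x+\rho\theta_j$ with $\|\theta_j\|=1$. Let $[\theta]$ be the volume of the parallelepiped spanned by the vectors $\theta_j-\theta_0$, $1\le j\le i$, with $[\theta]=1$ if $i=0$. By orthogonality, the Jacobian of this substitution is $k^{d-i}\rho^i[\theta]$.

The integral over the other inner positions is the $p$-fold convolution of $f\mathbf 1_{\mathcal B(x,\rho)}$ at $\sigma$. With $u=\mu(\mathcal B(x,\rho))$, it equals

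$$u^p\rho^{-d}\,q_p\Big(x,\rho;-\sum_j\alpha_j\theta_j\Big).$$

The remaining observations contribute $(1-u)^{n-i-1-p}$.

Next we use the following identity of Blaschke–Petkantschin type, in which $\lambda_{E_y}$ is Lebesgue measure on $E_y$:

$$\lambda_{E_y}(\mathrm dx)\,\mathrm dy=[\theta]\,\rho^{(d-1)(i+1)}\,\mathrm dx\,\mathrm d\rho\,\mathrm d\theta.$$

To check it, note that $E_y$ is the zero set of $\Psi=(\|x-y_j\|-\|x-y_0\|)_{1\le j\le i}$, whose Jacobian in $x$ is $[\theta]$. Both sides are the limit of $[\theta](2\varepsilon)^{-i}\mathbf 1_{[\|\Psi\|_\infty\le\varepsilon]}\mathrm dx\,\mathrm dy$ as $\varepsilon\to0$. This follows from the coarea formula on the left and from polar coordinates about $x$ on the right.

Put $\tau(x,\rho)=u^{-1}\rho^d\int_{\|\theta\|=1}f(x+\rho\theta)\mathrm d\theta$, so that $\mathrm du/u=\tau\,\mathrm d\rho/\rho$. The total power of $\rho$ above is $\rho^{di-1}$. Changing the variable from $\rho$ to $u$ produces the beta weight $u^{p+i}(1-u)^{n-i-1-p}$. We obtain $\mathbb EN_i(K)=\int_Kh_i(x)\mathrm dx$, where

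$$h_i(x)=\sum_{l\in L_i}\frac{k^{d-i}(k-l+i)!}{(i+1)!\,(k-l)!}\,\mathbb E\left[\mathbf 1_{[R\le\rho_0]}\frac{\tau(x,R)^i\,[\Theta]^2}{R^d}\int_{\Delta_{i,l}}q_{k-l}\Big(x,R;-\sum_j\alpha_j\Theta_j\Big)\mathrm d\alpha\right].\tag{5.2}$$

Here $R=\delta_U(x)$, and $U$ is the order statistic of rank $k-l+i+1$ among $n$ uniform variables on $[0,1]$. Given $R$, the directions $\Theta_0,\dots,\Theta_i$ are independent, with density proportional to $f(x+R\theta)$.

**Asymptotics of the intensity.** The variables $\Xi=\sqrt k\,|nU/k-1|$ and $k/(nU)$ have bounded moments of every fixed order. On $[R\le\rho_0]$, we have $R^d\asymp U$, and Lemma 5.2(c) gives

$$\sqrt{(d+2)k}\;m(x,R)=\omega F_n(x)+O(r\,\Xi).\tag{5.3}$$

By Lemma 5.1(b), for $\|v\|\le d+1$ and $k-d-1\le p\le k$,

$$k^{d/2}q_p(x,R;v)\le Ce^{-ck\|m(x,R)\|^2}\le C(1+\Xi)^{d+2}\big(1+\omega\|F_n(x)\|\big)^{-d-2}.\tag{5.4}$$

The coefficient in (5.2) is equivalent to $k^d/(i+1)!$, and $k^{d/2}r^{-d}=nk^{d/2-1}$. Consequently,

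$$h_i(x)\le Cnk^{d/2-1}\big(1+\omega\|F_n(x)\|\big)^{-d-2}.\tag{5.5}$$

The following limits hold in probability, uniformly in $x\in K$. We have $nV_df(x)R^d/k\to1$ and $\tau(x,R)\to d$. The directions become uniform, and the covariance matrix of $q_1(x,R;\cdot)$ tends to $\mathrm{Id}/(d+2)$. By (5.3) and Lemma 5.1(b),

$$\sup_{\|v\|\le d}\Big|k^{d/2}q_{k-l}(x,R;v)-\Big(\frac{d+2}{2\pi}\Big)^{d/2}e^{-\omega^2\|F_n(x)\|^2/2}\Big|\to0.$$

Two identities now yield the binomial coefficient. First, in the coordinates $\alpha_1,\dots,\alpha_i$, the sets $\Delta_{i,l}$, $l\in L_i$, tile the unit cube, so their volumes add up to one. Second, for independent uniform directions,

$$\mathbb E[\Theta]^2=\mathbb E\Big\|\sum_{j=0}^i(-1)^j\bigwedge_{j'\ne j}\Theta_{j'}\Big\|^2=(i+1)\prod_{j=0}^{i-1}\frac{d-j}d=\frac{(i+1)!}{d^i}\binom di.$$

Indeed, the cross terms vanish by symmetry, and the squares are computed by successive orthogonal projections.

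The moment bounds allow us to pass to the limit in (5.2). Combining this uniform limit with (5.5), we get, uniformly on $K$,

$$\frac{h_i(x)}{nk^{d/2-1}}=\binom di\kappa_df(x)e^{-\omega^2\|F_n(x)\|^2/2}+o(1)\big(1+\omega\|F_n(x)\|\big)^{-d-1}.\tag{5.6}$$

**Integration.** By (H) and Lemma 5.2(a),

$$\int_K(1+\omega\|F_n\|)^{-d-1}\le C\min(1,\omega^{-d}),\qquad I_n\asymp nk^{d/2-1}\min(1,\omega^{-d}).\tag{5.7}$$

The error term in (5.6) therefore contributes $o(I_n)$.

Passing to subsequences, we may assume that $\omega$ is bounded or tends to infinity. If it is bounded, then $\omega(F_n-F)\to0$ uniformly and $F_n$ may be replaced by $F$. If $\omega\to\infty$, substitute $x=z_n+w/\omega$ near each $z\in Z$. Lemma 5.2(a) and dominated convergence give

$$\omega^d\int_Kfe^{-\omega^2\|F_n\|^2/2}\to(2\pi)^{d/2}\sum_{z\in Z}\frac{f(z)}{|\det DF(z)|},$$

and the same limit holds with $F$ in place of $F_n$. This proves the first assertion. The others follow from $\omega^d=k^{1+d/2}/n$ and

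$$|\det DF(z)|=\frac{|\det H_z|}{(d+2)^{d/2}V_d\,f(z)^{d+1}}.\qquad■$$

### 5.4 Proof of Theorem 3.2

Set

$$\eta=\frac rk\qquad\text{and}\qquad g(x)=\frac1r\sum_{j=1}^k\big(X_{(j)}(x)-x\big).$$

We shall see that most critical points are centers of balls of radius $\eta$ on which $g$ is bounded. This reduces the problem to a two-point estimate.

**Lemma 5.3** *The following holds if $\varepsilon_0$ is small enough. Let $a>0$ and $x,y\in K'$, with $\|x-y\|=J\eta\le\varepsilon_0r$. Then*

$$\mathbb P\big(\|g(x)\|\le a,\ \|g(y)\|\le a\big)\le C_a\,k^{-d/2}(1+J)^{-d/2}.$$

*If $x,y\in\mathcal B(z,\varepsilon_0)$ for some $z\in Z$, the bound may be multiplied by $(1+r^4J)^{-d}$.*

**Proof of Lemma 5.3** Note that $J\le k$. Let $B_x$ be the open ball with center $x$ and radius $s_x=R_{k+1}(x)$, and define $B_y$ and $s_y$ likewise. We have $|s_x-s_y|\le J\eta$. Except with probability $Ce^{-ck}$, both balls have mass between $k/(2n)$ and $2k/n$. In that case, $s_x\asymp s_y\asymp r$ and $J\eta\le\min(s_x,s_y)/4$.

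*Two independent sums.* Condition on the labels and positions of $X_{(k+1)}(x)$ and $X_{(k+1)}(y)$. Condition also on which of the four regions determined by $B_x$ and $B_y$ contains each other observation. These other observations are then independent, each distributed according to $\mu$ conditioned on its region. By symmetry, it suffices to treat the event $[s_y\ge s_x]$.

The lens $B_x\cap B_y$ contains the open ball of radius $s_x/2$ about $x$. The lune $B_y\setminus B_x$ lies in a spherical shell of width $2J\eta$. With $e=(y-x)/\|y-x\|$, it contains

$$\{y+\rho\theta:\ \|\theta\|=1,\ \langle\theta,e\rangle\ge1/2,\ s_y-J\eta/2<\rho<s_y\},$$

which carries a fixed fraction of its mass. Since $d\ge2$, a spherical cap is not contained in a hyperplane. Thus, in both the lens and the lune, $(X-x)/r$ is bounded and has covariance matrix at least $c\,\mathrm{Id}$.

Given $s_x$ alone, the number of observations in the smaller ball is binomial with mean at least $ck$. Given $s_y$ alone, the number in the displayed set is binomial with mean at least $cJ$. Hence, for some $c_1>0$, the lens contains at least $\lceil c_1k\rceil$ unconditioned observations, except with probability $Ce^{-ck}$. The lune contains at least $\lceil c_1J\rceil$ of them, except with probability $Ce^{-cJ}$.

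Select that many observations by their labels, and condition on all the others. Up to additive constants, $g(x)$ is now a sum over the selected lens observations, and $g(y)-g(x)$ is a sum over the selected lune observations. The two sums are independent. Apply Lemma 5.1(a) to both, or only to the first if the lune has too few observations. For $J\ge1$, the probability in the lemma is at most

$$Ck^{-d/2}\Big(J^{-d/2}\,\mathbb Ee^{-c\|g(y)-g(x)\|^2/J}+e^{-cJ}\Big)+Ce^{-ck}.\tag{5.8}$$

For $J<1$, the lens alone gives $Ck^{-d/2}$, which suffices for both assertions. The first assertion is proved.

*The drift.* Let $J\ge1$ and $x,y\in\mathcal B(z,\varepsilon_0)$. This time, condition only on $X_{(k+1)}(x)$ and on the labels of the observations in $B_x$. Assume that $u=\mu(B_x)\in[k/(2n),2k/n]$. There are $k$ i.i.d. observations in $B_x$ and $n-k-1$ i.i.d. observations outside its closure.

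Let $B'$ be the open ball of center $y$ and mass $u$. Its radius is within $J\eta$ of $s_x$. The sets $A_1=B_x\setminus B'$ and $A_2=B'\setminus\overline{B_x}$ have the same mass, which is at most $CJ/n$. Let $M$ be the number of observations in $A_2$ minus the number in $A_1$. The observations in $B'$ and the $k$ nearest neighbors of $y$ form nested sets. These sets differ by at most $|M|+1$ points, all within $Cr$ of $y$. Therefore

$$g(y)-g(x)=\sum_{X_j\in A_2}\frac{X_j-y}r-\sum_{X_j\in A_1}\frac{X_j-y}r-\frac kr(y-x)+O(|M|+1).$$

If the empirical counting measure is replaced by $(k/u)\mu$, then $M$ becomes zero and the three main terms add up to $(k/r)(b_u(y)-b_u(x))$.

We bound the error made in this replacement. By Rosenthal's inequality, the two sums and the two counts are within $C\sqrt J$ of their conditional means in $L^{2d}$. The conditional mean measure is exactly $(k/u)\mu$ on $A_1$. On $A_2$, it differs from $(k/u)\mu$ by a total mass of

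$$\Big|\frac{n-k-1}{1-u}-\frac ku\Big|\,\mu(A_2)\le\frac{CJ}k\big(|nu-k|+1\big).$$

As a function of the random mass $u$, this bound has $L^{2d}$ norm at most $CJ/\sqrt k\le C\sqrt J$.

Outside an event of probability $Ce^{-ck}$, we have thus written $g(y)-g(x)$ as $(k/r)(b_u(y)-b_u(x))$ plus a remainder of $L^{2d}$ norm at most $C\sqrt J$. By Lemma 5.2(b), the first term has norm at least $cr^2J$. Markov's inequality gives

$$\mathbb Ee^{-c\|g(y)-g(x)\|^2/J}\le C(1+r^4J)^{-d}+Ce^{-ck}.$$

Substitution in (5.8) completes the proof. ■

**Truncation.** For a critical point $x\in K$, let

$$W(x)=\frac{R_{k+1}(x)}r+\omega\|F_n(x)\|+\#\big\{j:\big|\,\|X_j-x\|-R_{k+1}(x)\big|\le4\eta\big\}.$$

We claim that

$$\mathbb E\sum_{x\in K\text{ critical}}W(x)\le CI_n.\tag{5.9}$$

Repeat the derivation of (5.2) with this weight. In the last term of $W$, the boundary observations contribute at most $d+1$. The observations outside the ball contribute a factor of at most $Cn\eta(\rho+\eta)^{d-1}\le C(1+\rho/r)^{d-1}$. For the inner observations, $q_p(v)$ is replaced by

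$$p\int_{\|w\|\ge1-4\eta/\rho}q_1(w)q_{p-1}(v-w)\,\mathrm dw\le C\,\frac r\rho\sup_{\|w\|\le d+1}q_{p-1}(w).$$

By (5.4) and the moment bounds on $U$, the weighted intensity is at most $Cnk^{d/2-1}(1+\omega\|F_n\|)^{-d-1}$. Now (5.7) gives (5.9).

Fix $T\ge1$, and let $N^T(Q)$ count the critical points of index $i$ in $Q\cap K$ with $W\le T$. By (5.9),

$$\mathbb E\big[N_i(K)-N^T(K)\big]\le CI_n/T.\tag{5.10}$$

Let $x$ be one of these points. Since $R_{k+1}$ is 1-Lipschitz, only the observations counted in $W(x)$ can change their status (inner, boundary or neither) as the center moves in $\mathcal B(x,2\eta)$. This has two consequences. First, by Proposition 2.1(a), this ball contains at most $3^T$ critical points. Second, all the barycenters that are active somewhere in this ball lie within $2T(T+1)\eta$ of each other. As $x\in P(x)$, it follows that $\|g\|\le a=1+2T(T+1)$ on $\mathcal B(x,\eta)$. Thus, if $Q^\eta$ is the $\eta$-neighborhood of $Q$,

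$$N^T(Q)\le\frac{3^T}{V_d\,\eta^d}\,\lambda\{y\in Q^\eta:\|g(y)\|\le a\}.\tag{5.11}$$

**Proof of (i).** Partition $\mathbb R^d$ into cubes of diameter $\varepsilon_0\min(r,1/\omega)/2$, and keep those that meet $\{x\in K:\omega\|F_n(x)\|\le T\}$. By Lemma 5.2(a), this set lies within $CT/\omega$ of the points $z_n$.

Suppose that $\omega r\le1$. The number of cubes kept is at most $C_T\ell_n$, where $\ell_n=r^{-d}\min(1,\omega^{-d})$, and $I_n\asymp k^{d/2}\ell_n$. For each cube, (5.11) and Lemma 5.3 give

$$\mathbb E\,N^T(Q)^2\le C_T\Big(\frac r\eta\Big)^dk^{-d/2}\int_0^kJ^{d/2-1}\mathrm dJ\le C_Tk^d.\tag{5.12}$$

Suppose now that $\omega r>1$. At most $C_T$ cubes are kept, and the second bound of Lemma 5.3 applies to them. It gives

$$\mathbb E\,N^T(Q)^2\le C_T(\omega\eta)^{-d}k^{-d/2}\int_0^\infty\frac{J^{d/2-1}}{(1+r^4J)^d}\,\mathrm dJ\le C_Tr^{-4d}\le C_TI_n^2.$$

In both cases, $N^T(K)/I_n$ is bounded in $L^2$. Together with (5.10), this proves uniform integrability. The lower bound on the probability follows because the mean of $N_i(K)/I_n$ tends to $\binom di\ge1$.

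**Proof of (ii).** The assumption means that $\omega r\to0$, so $\ell_n\to\infty$. Fix $M>0$ and put $Y_Q=\min(k^{-d/2}N^T(Q),M)$. This variable depends only on the observations within $(T+1)r$ of $Q$. Each such neighborhood meets at most $C_T$ others and has mass at most $C_Tk/n$.

The binomial law with parameters $(n,u)$ is within total variation distance $u$ of the Poisson law with the same mean (see Barbour and Hall [2]). Hence the restrictions of the sample to two disjoint neighborhoods are jointly within $C_Tk/n$ of two independent Poisson processes. It follows that

$$\operatorname{Var}\sum_QY_Q\le C_TM^2\big(\ell_n+\ell_n^2\,k/n\big)=o(\ell_n^2).$$

By (5.12), truncation at $M$ removes an expected number of at most $C_TI_n/M$ points. With (5.10), this gives

$$\limsup_{n\to\infty}\frac{\mathbb E|N_i(K)-\mathbb EN_i(K)|}{I_n}\le\frac CT+\frac{C_T}M.$$

Let $M\to\infty$, then $T\to\infty$, and apply Theorem 3.1.

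**Proof of (iii).** Now $\omega r$ has a positive finite limit, and $I_n\asymp k^{d/2}$. We construct a contiguous alternative under which the expected count is small.

Fix $M,A>0$ and put $\rho_z=(V_df(z))^{-1/d}$. Let $\psi$ be an odd, smooth, compactly supported function with $\psi(w)=w_1$ for $\|w\|\le M+\max_z\rho_z$. For large $n$,

$$f^*(x)=f(x)+Ar^2\sum_{z\in Z}\psi\Big(\frac{x-z}r\Big)$$

is a density, and $f^*-f\to0$ in $\mathcal C^1$. We use a star for the objects attached to $f^*$. The proof of (5.5) and the removal of large radii used only upper and lower bounds on the density and a bound on its gradient. They therefore apply to $f^*$, with constants independent of $M$ and $A$ once $n$ is large.

Write $G^*(x)=G^*(x,\delta^*_{k/n}(x))$. By (5.1), $\omega\|F_n^*(x)\|\ge c\|G^*(x)\|/r$. For fixed $w$,

$$G^*(z+rw)/r\to H_zw+A\Psi_z(w),$$

where $\Psi_z(w)$ is the average of $\nabla\psi$ over $\mathcal B(w,\rho_z)$ with the weight in (5.1). The function $\Psi_z$ has compact support and equals $(1,0,\dots,0)$ for $\|w\|\le M$. If $x\in K$ is farther than a suitable multiple of $r$ from $Z$, then $G^*(x)=\nabla f(x)+O(r)$ has norm at least $c\operatorname{dist}(x,Z)$. By (5.5) and dominated convergence,

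$$\limsup_{n\to\infty}\frac{\mathbb E^*N_i(K)}{I_n}\le C\sum_{z\in Z}\int_{\mathbb R^d}\big(1+c\|H_zw+A\Psi_z(w)\|\big)^{-d-2}\mathrm dw.$$

As $A\to\infty$, only the sets $\{\Psi_z=0\}$ contribute, so the right-hand side has a limit of at most $C/M^2$. We can thus choose $M$, and then $A$, so that the event $E=[N_i(K)\le\varepsilon I_n]$ satisfies $\mathbb P^*(E)\ge1/2$ for large $n$. By the Cauchy–Schwarz inequality,

$$\frac14\le\mathbb P(E)\Big(1+\int\frac{(f^*-f)^2}f\Big)^n\le\mathbb P(E)\exp\big(C_{M,A}\,nr^{d+4}\big).$$

Since $nr^{d+4}=(\omega r)^2$ is bounded, (iii) follows. ■

### 5.5 Proof of Theorem 3.3

We first check that, for each $\varepsilon>0$, the event $[\|\hat f_n-f\|_\infty>\varepsilon]$ has probability smaller than any negative power of $n$. Let $\mu_n$ be the empirical measure. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi [6, Theorem 5.1]), with probability at least $1-8(2n+1)^{d+1}e^{-ns^2/4}$, every closed ball $B$ satisfies

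$$|\mu_n(B)-\mu(B)|\le s\sqrt{\max(\mu_n(B),\mu(B))}.$$

Take $s=\gamma\sqrt{k/n}$ with $0<\gamma<1$. Since $k/\log n\to\infty$, the exceptional probability is as small as required. Outside the exceptional event,

$$|n\mu(\mathcal B(x,R_j(x)))-j|\le3\gamma k\qquad\text{for all }x\text{ and }j\le k.$$

Observe that $f$ is uniformly continuous and that

$$\hat f_n^{-2/d}=\sum_{j\le k}(nV_dR_j^d)^{2/d}\Big/\sum_{j\le k}j^{2/d}.$$

Where $f(x)\ge\varepsilon/4$, the radii tend to zero uniformly, so $|nV_df(x)R_j^d-j|\le4\gamma k$. Where $f(x)<\varepsilon/4$, either $R_j$ exceeds a fixed constant or $f\le\varepsilon/2$ on $\mathcal B(x,R_j)$. In both of these cases, $nV_d(\varepsilon/2)R_j^d\ge j-3\gamma k$. For $\gamma$ small enough, these bounds give $\|\hat f_n-f\|_\infty\le\varepsilon$. By Proposition 2.1(b) and (c), the exceptional event contributes $o(1)$ to all the expectations below.

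Take $\varepsilon$ so small that $[t-3\varepsilon,t+\varepsilon]$ consists of regular values in $(0,\max f)$. Let $Y$ be the total number of critical points of $\hat f_n$ in the band $A_\varepsilon=K_{t-3\varepsilon}\setminus K_{t+\varepsilon}$. Apply (5.5) to $K_{t-3\varepsilon}$. Since $\|F_n\|\ge c$ on the band, (5.7) gives

$$\limsup_{n\to\infty}\frac{\mathbb EY}{I_n(K_t)}\le C\lambda(A_\varepsilon),\tag{5.13}$$

with $C$ independent of $\varepsilon$. The right-hand side tends to zero with $\varepsilon$.

Let $N_i'$ count the critical points of index $i$ with $\hat f_n\ge t$, and let $\beta_i$ be the $i$-th Betti number of $\{\hat f_n\ge t\}$. With the convention $B_{-1}=\beta_{-1}=0$, Proposition 2.1(c) gives

$$N_i'=B_i(t)+B_{i-1}(t)-\beta_{i-1}.\tag{5.14}$$

When $\|\hat f_n-f\|_\infty\le\varepsilon$, we have $|N_i'-N_i(K_t)|\le Y$ and

$$\{\hat f_n\ge t\}\subset K_{t-\varepsilon}\subset\{\hat f_n\ge t-2\varepsilon\}.$$

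The middle set is a compact manifold with boundary. As in the stability argument of [11], its $i$-th Betti number bounds the number of bars of degree $i$ that are alive at both levels $t$ and $t-2\varepsilon$. The other bars alive at level $t$ die at critical points in $A_\varepsilon$. Hence $\beta_i\le C_\varepsilon+Y$.

Solve the recursion (5.14), use (5.13) and $I_n(K_t)\to\infty$, and let $\varepsilon\to0$. This yields

$$\mathbb E\Big|B_i(t)-\sum_{j=0}^i(-1)^{i-j}N_j(K_t)\Big|=o(I_n(K_t)).$$

Since $\sum_{j\le i}(-1)^{i-j}\binom dj=\binom{d-1}i$, Theorems 3.1 and 3.2 give the equivalent of the mean and statements (i) and (ii). Statement (iii) follows from $B_i(t)\le N_i'$ and $\mathbb E|N_i'-N_i(K_t)|=o(I_n(K_t))$. ■
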